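# Characterizing the Exact Moment Requirements of the LMS Algorithm Using Jump Linear System Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how heavy the tails of the input may be if the least mean squares (LMS) filter is to be mean-square stable. We keep the tapped delay line and make no independence assumption on the regressors. For an IID input and $M$ taps, we prove that a stabilizing step size exists if and only if the input has $2M+2$ finite moments. The classical independence theory asks for four. The result follows from a general criterion for linear stochastic approximation with polynomial coefficients, which we obtain by lifting the second moments to a finite linear time-invariant system and perturbing its spectral radius. For the IID case, we also bound the critical step size from above and below. The bounds match up to constants for the standard distributions, and give order $1/M^2$ for Laplace inputs and $e^{-\Theta(M)}$ for log-normal inputs, where the independence theory predicts $1/M$. For the Markov case of a first-order autoregressive input, no finite number of moments suffices. The boundary lies at log-normal tails, and we find its exact constant.

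## 1 Introduction

The LMS algorithm [1] is the standard method for adapting a finite impulse response filter, and the first question in using it is which step sizes keep the mean square error bounded. The textbook answer comes from the independence theory [2, 3], which treats successive regressors as independent. For a white input, that theory requires a finite fourth moment and allows step sizes of order $1/M$, where $M$ is the number of taps. In an actual filter, however, successive regressors share $M-1$ of their $M$ samples.

Two lines of work remove the independence assumption rigorously. The first proves stability for sufficiently small step sizes. Macchi and Eweda [4] do this under finite-range dependence and strong moment assumptions. Guo, Ljung and Wang [5] characterize the required excitation, and Durmus et al. [6] treat general Markov noise. Both of these works assume exponential integrability of the regressors. The second line computes second moments exactly. Florian and Feuer [7] handle two taps. Douglas and Pan [8] generate a closed system of moment equations, whose size restricts its use to short filters. Nascimento and Sayed [9] derive a sufficient step size bound from the structure of such a system. Approximate theories for long filters appear in [10, 11]. To our knowledge, two basic questions have remained open. Which tail condition on the input is actually needed? And how does the critical step size depend on $M$ and on the input distribution?

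Our approach comes from Hu and Syed [12], who analyze temporal difference (TD) learning as a Markov jump linear system (MJLS). They augment the second moment with the jump parameter, obtain an exact linear time-invariant (LTI) system, and decide stability by perturbing its spectral radius. For LMS the jump parameter is the content of the delay line, which has an unbounded state space. The observation that makes their method work here is that the iterates are polynomials of bounded degree in each input sample. The augmentation can then be made finite, and the degree tells us exactly which moments enter. Our main contributions are the following.

1. We give a necessary and sufficient moment condition for mean-square stability at small step sizes. It covers every linear stochastic approximation scheme with a Hurwitz mean whose matrix is a polynomial in finitely many IID samples (Theorem 1). LMS needs exactly $2M+2$ moments for an IID input, and exactly $4(M+q)$ for a generic moving average input of order $q\ge1$ (Corollary 1).
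2. For IID inputs, we give explicit stable and unstable ranges of step sizes for every $M\ge2$ (Theorem 2). Under a mild growth condition on the moments, the critical step size has the order of $(\mathbb E\|X\|^{2M})^{-1/M}$, where $X$ is the regressor (Corollary 2).
3. For an autoregressive input with pole $a$, we show that the critical innovation tail is $\exp(-2\log^2t/\log(1/|a|))$, with a sharp constant in the exponent (Theorem 3).

These results concern second moments. The instabilities we find are caused by rare bursts of the input, and we do not claim that typical sample paths diverge. See [13] for this distinction. We have not optimized the absolute constants in Theorem 2.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product, and $\sigma(\cdot)$ for the spectral radius. A matrix is Hurwitz if its eigenvalues lie in the open left half plane. Throughout, $\{\varepsilon_k\}_{k\in\mathbb Z}$ is a real IID sequence with mean zero and finite positive variance. We set $\mu_j=\mathbb E|\varepsilon_0|^j$, which may be infinite. Symmetry is not assumed.

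### 2.2 The LMS algorithm

Let $\{x_k\}$ be a stationary input and let $X_k=(x_k,\dots,x_{k-M+1})^{\mathsf T}$. Given observations $y_k=X_k^{\mathsf T}\theta^*+v_k$, LMS with step size $\alpha>0$ iterates $\theta^{k+1}=\theta^k+\alpha X_k(y_k-X_k^{\mathsf T}\theta^k)$. The error $\xi^k=\theta^k-\theta^*$ satisfies
$$
\xi^{k+1}=H_k\xi^k+\alpha v_kX_k,\qquad H_k=I-\alpha X_kX_k^{\mathsf T}. \tag{1}
$$
Put $\Phi_n=H_n\cdots H_1$ and $\Phi_0=I$. We call the system **mean-square stable (MSS)** if there are $C<\infty$ and $\rho<1$ with $\mathbb E\|\Phi_n\|^2\le C\rho^n$ for all $n$.

This property governs the mean square error. Let $\xi^1$ be deterministic, and let $\{v_k\}$ be IID, centered, square integrable and independent of the input. Then
$$
\mathbb E\|\xi^{n+1}\|^2=\mathbb E\|\Phi_n\xi^1\|^2+\alpha^2\,\mathbb Ev_0^2\sum_{j=0}^{n-1}\mathbb E\|\Phi_jX_0\|^2 .
$$
Since $\alpha\|\Phi_jX_0\|^2=\|(\Phi_j-\Phi_jH_0)\Phi_j^{\mathsf T}\|$, MSS implies that this error converges linearly to a finite limit. If instead $\sup_n\mathbb E\|\Phi_n\|^2=\infty$, then the error is unbounded for some $\xi^1$.

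### 2.3 Markov jump linear systems

A homogeneous MJLS has the form $\xi^{k+1}=H(z^k)\xi^k$, where $\{z^k\}$ is a Markov chain. When the chain is finite, the matrices $\mathbb E[\xi^k(\xi^k)^{\mathsf T}\mathbf 1_{\{z^k=i\}}]$ follow an LTI system. Stability can be decided from the spectral radius of that system, or from a quadratic Lyapunov function that depends on $z^k$ [14]. We will use both methods. Like [12], we rely on first-order perturbation of a semisimple eigenvalue.

**Proposition 1** ([15, Chapter II, Section 2.3]). *Let $\mathcal H(\alpha)$ be a matrix polynomial. Suppose $1$ is a semisimple eigenvalue of $\mathcal H(0)$ with spectral projection $\mathcal B\mathcal C$, where $\mathcal C\mathcal B=I$. Then the eigenvalues of $\mathcal H(\alpha)$ that tend to $1$ as $\alpha\to0$ are $1+\alpha\lambda+o(\alpha)$, with $\lambda$ running through the eigenvalues of $\mathcal C\mathcal H'(0)\mathcal B$.*

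## 3 A general jump system perspective for delay lines

In this section, we consider the jump system
$$
\xi^{k+1}=H_k\xi^k,\qquad H_k=I+\alpha A(z^k),\qquad z^k=(\varepsilon_k,\dots,\varepsilon_{k-m+1}), \tag{2}
$$
where $A$ is an $n_\xi\times n_\xi$ matrix with polynomial entries. We define $\Phi_n$ and MSS as before.

The sample $\varepsilon_1$ occurs only in $H_1,\dots,H_m$. Regard the entries of the products $H_j\cdots H_i$, $1\le i\le j\le m$, as polynomials in $\alpha$ and the samples. Let $d$ be their largest degree in $\varepsilon_1$. We call $d$ the **sample degree** of (2). Factors that do not contain a sample cannot raise its degree. Hence every $\Phi_n$ has degree at most $d$ in each sample, however large $n$ is.

**Theorem 1.** *Consider (2) with sample degree $d$.*

*(a) Suppose $\mu_{2d}<\infty$, and put $\bar A=\mathbb EA(z^0)$. There are a matrix polynomial $\mathcal H(\alpha)$ and constant matrices $\mathcal B,\mathcal C$ such that*
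$$
\mathbb E[\Phi_n\otimes\Phi_n]=\mathcal C\,\mathcal H(\alpha)^n\mathcal B\qquad\text{for all } n \text{ and } \alpha. \tag{3}
$$
*As $\alpha\downarrow0$,*
$$
\sigma(\mathcal H(\alpha))=1+2\alpha\max_i\operatorname{Re}\lambda_i(\bar A)+o(\alpha). \tag{4}
$$
*In particular, if $\bar A$ is Hurwitz, then (2) is MSS for all sufficiently small $\alpha>0$.*

*(b) Suppose $\mu_{2d}=\infty$. Then for all but finitely many $\alpha$, there is $n\le m$ with $\mathbb E\|\Phi_n\|^2=\infty$.*

*Proof.* (a) Let $\mathcal P$ be the finite-dimensional space of $\mathbb R^{n_\xi}$-valued polynomials in $t_1,\dots,t_{m-1}$ with degree at most $d$ in each variable. For $t\in\mathbb R$, define a linear map on $\mathcal P$ by
$$
T_\alpha(t)f=\Pi\big[(I+\alpha A(t_1,\dots,t_m))\,f(t_2,\dots,t_m)\big]\Big|_{t_m=t}.
$$
Here $\Pi$ deletes every monomial in which one of $t_1,\dots,t_m$ has exponent above $d$.

Start from a constant polynomial $f_0=\xi$ and set
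$$
f_k=T_\alpha(\varepsilon_{k-m+1})f_{k-1}.
$$
By induction, $f_k$ is $\Phi_k\xi$ with the newest samples $\varepsilon_k,\dots,\varepsilon_{k-m+2}$ replaced by $t_1,\dots,t_{m-1}$. Indeed, the degree bound on $\Phi_k$ shows that $\Pi$ deletes nothing along this recursion.

Thus $\{f_k\}$ is a jump system with IID jumps. The entries of $T_\alpha(t)$ have degree at most $d$ in $t$, so
$$
\mathcal H(\alpha)=\mathbb E[T_\alpha(\varepsilon_0)\otimes T_\alpha(\varepsilon_0)]
$$
is finite. Let $\mathcal B$ embed $\mathbb R^{n_\xi}\otimes\mathbb R^{n_\xi}$ in $\mathcal P\otimes\mathcal P$ through the constant polynomials, and let
$$
\mathcal C(f\otimes g)=\mathbb E[f(\varepsilon_1,\dots,\varepsilon_{m-1})\otimes g(\varepsilon_1,\dots,\varepsilon_{m-1})].
$$
This is also finite. The coefficients of $f_n$ are independent of the newest $m-1$ samples. Running the recursion from two initial vectors and taking expectations gives (3).

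At $\alpha=0$, each step shifts the variables and evaluates the oldest one. Therefore
$$
\mathcal C\mathcal B=I,\qquad \mathcal H(0)\mathcal B=\mathcal B,\qquad \mathcal C\mathcal H(0)=\mathcal C,\qquad \mathcal H(0)^{m-1}=\mathcal B\mathcal C.
$$
So $\mathcal H(0)$ is the identity on the range of $\mathcal B$ and is nilpotent on the kernel of $\mathcal C$. The matrix $A$ has degree at most $d$ in each variable, so
$$
\mathcal C\mathcal H'(0)\mathcal B=\bar A\otimes I+I\otimes\bar A .
$$
By Proposition 1, the eigenvalues of $\mathcal H(\alpha)$ near $1$ are $1+\alpha(\lambda_i(\bar A)+\lambda_j(\bar A))+o(\alpha)$. The others tend to $0$. This proves (4). The stability claim follows because $\mathbb E\|\Phi_n\|_F^2$ is a linear function of (3).

(b) Some entry of some $H_j\cdots H_i$ equals $Q\varepsilon_1^d$ plus lower powers of $\varepsilon_1$, where $Q$ is a nonzero polynomial in $\alpha$ and the other samples. For all but finitely many $\alpha$, it remains a nonzero polynomial in those samples. The law of $\varepsilon_0$ has infinite support because $\mu_{2d}=\infty$. Hence $Q\ne0$ with positive probability. On this event, the conditional second moment of the entry given the other samples is infinite. Finally, $H_j\cdots H_i$ has the same law as $\Phi_{j-i+1}$. ∎

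For LMS, the fact that the moment equations close goes back to [7, 8, 9]. The construction above uses no moment beyond those that part (b) shows to be necessary. It remains to compute $d$.

**Corollary 1.** *In each case below, the algorithm is MSS for all sufficiently small $\alpha>0$ if the stated moment is finite. If that moment is infinite, it is MSS for no $\alpha>0$.*

1. *LMS with IID input $x_k=\varepsilon_k$: the moment $\mu_{2M+2}$.*
2. *LMS with input $x_k=\sum_{j=0}^qh_j\varepsilon_{k-j}$, where $q\ge1$: the moment $\mu_{4(M+q)}$. This holds whenever all $h_j>0$, and also for Lebesgue almost every $h$.*
3. *TD(0) with state and feature vector $X_k$, IID input $x_k=\varepsilon_k$, and discount factor $\gamma\in(0,1)$, so that $H_k=I-\alpha X_k(X_k-\gamma X_{k+1})^{\mathsf T}$: the moment $\mu_{2M+4}$.*

*Proof.* In the first two cases, $-\bar A=\mathbb EX_0X_0^{\mathsf T}$ is positive definite. In the third, $\bar A+\mu_2I$ is nilpotent. So $\bar A$ is always Hurwitz. In each case we compute $d$ and find a leading coefficient $Q$ that is a nonzero polynomial for every $\alpha>0$. This removes the exceptional step sizes in Theorem 1(b).

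*Case 1.* Here $m=M$. A product of consecutive $H_k$ is $I$ plus a sum of terms
$$
(-\alpha)^lX_{k_l}\,(X_{k_l}^{\mathsf T}X_{k_{l-1}})\cdots(X_{k_2}^{\mathsf T}X_{k_1})\,X_{k_1}^{\mathsf T},\qquad k_1<\dots<k_l. \tag{5}
$$
A sample occupies different taps at different times. Hence each of the $l+1$ factors in (5) has degree at most one in $x_1$, and $d\le M+1$. In $\Phi_M$, only the term with $l=M$ can reach this degree. The coefficient of $x_1^{M+1}$ in its $(M,1)$ entry is $(-\alpha)^M(x_0+x_2)^{M-1}$. So $d=M+1$.

*Case 2.* Here $m=M+q$, and $d\le2m$ because each $H_k$ is quadratic. The coefficient of $\varepsilon_1$ in $X_k$ is $u_k=(h_{k-1},\dots,h_{k-M})^{\mathsf T}$, where $h_j=0$ outside $0\le j\le q$. The coefficient of $\varepsilon_1^{2m}$ in $\Phi_m$ is
$$
(-\alpha)^m\Big(\prod_{k=1}^{m-1}u_{k+1}^{\mathsf T}u_k\Big)u_mu_1^{\mathsf T}.
$$
If $h_0,\dots,h_q>0$, then every $u_{k+1}^{\mathsf T}u_k=\sum_{j=k-M}^{k-1}h_jh_{j+1}$ in this product is positive. The product is a polynomial in $h$, so it is nonzero almost everywhere. So $d=2m$.

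*Case 3.* After a shift of the time index, this is (2) with $m=M+1$. The sample $x_1$ occurs in $H_0,\dots,H_M$. The expansion (5) holds with each $X_k^{\mathsf T}$ replaced by $(X_k-\gamma X_{k+1})^{\mathsf T}$, and each factor still has degree at most one in $x_1$. In the term that uses all $M+1$ times, both outer factors contain $x_1$, and each inner product contains the monomial $x_0x_1$. So $d=M+2$, and the leading coefficient is $(-\alpha)^{M+1}$ times a nonzero polynomial in the other samples. ∎

**Remark 1 (The role of the shift).** The estimate $\|\Phi_n\|\le\prod_k\|H_k\|$ would ask for $4M$ moments in Case 1. It misses the fact that an isolated large sample produces nearly orthogonal regressors. Coloring the input destroys this orthogonality. For example, replacing $\varepsilon_k$ by $\varepsilon_k+h_1\varepsilon_{k-1}$ raises the requirement from $2M+2$ to $4M+4$ moments, however small $h_1>0$ is.

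## 4 Analysis under the IID assumption

Theorem 1 does not say how small the step size must be. We now address this for LMS with $x_k=\varepsilon_k$. Let $W=\|X_0\|^2$ be the energy in the delay line. For $M\ge2$, define
$$
L_M=(\mathbb EW^{M-1})^{\frac1{M-1}},\qquad N_M=(\mathbb EW^M)^{\frac1M},\qquad U_M=\Big(\frac{\mathbb EW^{M+1}}{\mathbb EW}\Big)^{\frac1M}.
$$
By Hölder's inequality, $L_M\le N_M\le U_M$.

**Theorem 2.** *Consider (1) with IID input, $M\ge2$ and $\mu_{2M+2}<\infty$.*

*(a) If $0<\alpha\le1/(4000\,U_M)$, then for all $n$,*
$$
\mathbb E\|\Phi_n\|^2\le2\exp\Big(-\frac{\alpha\mu_2\,n}{512M^4}\Big).
$$

*(b) If $\alpha\ge10^8/L_M$, then $\mathbb E\|\Phi_n\|^2\ge c\,2^n$ for some $c>0$ and all $n$.*

*Proof.* The full proof is in Sections B.1 and B.2. Part (a) uses the Lyapunov function
$$
V_k(\xi)=\|\xi\|^2+\alpha(X_k^{\mathsf T}\xi)^2\,\mathbf 1_{\{\alpha\|X_k\|^2>1\}},
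$$
which depends on the jump parameter. Its one-step growth factor involves $M+1$ samples and grows only quadratically in each. Part (b) forces one burst of large samples into every $M$ steps and compares the probability of these bursts with the growth they cause. ∎

We now turn to the consequences. Let $\alpha_M^*$ be the supremum of those $\bar\alpha$ for which LMS is MSS on all of $(0,\bar\alpha)$. Put
$$
K_M=\Big(\frac{\mu_{2M+2}}{\mu_2^2\,\mu_{2M-2}}\Big)^{1/M}.
$$

**Corollary 2.** *Under the assumptions of Theorem 2,*
$$
\frac1{4000\,K_MN_M}\le\alpha_M^*\le\frac{10^8K_M}{N_M},
$$
*and no step size above the upper bound is stabilizing. Moreover,*
$$
\max\{M\mu_2,\ \mu_{2M}^{1/M}\}\le N_M\le4e\max_{1\le j\le M}\frac Mj\,\mu_{2j}^{1/j}. \tag{6}
$$

*Proof.* Write $W=x_0^2+W'$. The ratios $\mu_{2i+2}/\mu_{2i}$ are nondecreasing in $i$ by the Cauchy–Schwarz inequality. Hence, for $j\le M$,
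$$
\mathbb EW^{j+1}=M\sum_{i=0}^j\binom ji\mu_{2i+2}\,\mathbb E(W')^{j-i}\le M\frac{\mu_{2j+2}}{\mu_{2j}}\,\mathbb EW^j .
$$
Apply this with $j=M$ and $j=M-1$, and use $L_M\ge\mathbb EW=M\mu_2$. This gives $U_M\le K_ML_M$, and the step size bounds follow from Theorem 2. The left inequality in (6) follows from $N_M\ge\mathbb EW$ and $W\ge x_0^2$. The right inequality is Lemma A.3. ∎

**Order of the critical step size.** The factor $K_M$ is bounded whenever the ratios of successive even moments grow at most exponentially. For all such inputs,
$$
\alpha_M^*\asymp(\mathbb E\|X_0\|^{2M})^{-1/M}.
$$
For a density proportional to $e^{-|x|^\beta}$, we have $\mu_{2j}=\Gamma((2j+1)/\beta)/\Gamma(1/\beta)$. So $\mu_{2j}^{1/j}\asymp j^{2/\beta}$ and $K_M\to1$. For $x=\pm e^{sZ}$, with a fair sign and $Z$ standard normal, we have $\mu_{2j}=e^{2j^2s^2}$ and $K_M\le e^{8s^2}$. Corollaries 1 and 2 give the following table, in which the implied constants depend only on the input law.

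| Input law | Independence theory | Actual critical step size |
|---|---|---|
| Gaussian | $\asymp M^{-1}$ | $\asymp M^{-1}$ |
| Laplace | $\asymp M^{-1}$ | $\asymp M^{-2}$ |
| Density $\propto e^{-\lvert x\rvert^\beta}$, $0<\beta<2$ | $\asymp M^{-1}$ | $\asymp M^{-2/\beta}$ |
| Log-normal, $\pm e^{sZ}$ | $\asymp M^{-1}$ | $\asymp e^{-2s^2M}$ |
| Student, $\nu>4$ degrees of freedom | $\asymp M^{-1}$ | $0$ exactly when $2M+2\ge\nu$ |

**Comparison with the independence theory.** With independent regressors, the exact stability condition is $\alpha<2\,\mathbb EW/\mathbb EW^2$. The ratio $\mathbb EW^2/\mathbb EW$ is the mean of $W$ under its size-biased law, while $U_M$ is the $L^M$ norm of $W$ under the same law. The higher norm appears because a burst stays in the delay line for about $M$ updates.

Some dependence on $K_M$ is unavoidable, since $N_M$ can be finite while $\mu_{2M+2}$ is infinite. When $K_M$ is large, our bounds do not determine the order of $\alpha_M^*$.

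## 5 Analysis under the Markov assumption

We next let the input be the stationary Markov chain
$$
x_k=ax_{k-1}+\varepsilon_k,\qquad 0<|a|<1. \tag{7}
$$
An innovation of size $t$ now keeps the regressor large for about $\log t/\log(1/|a|)$ steps. The error it causes therefore grows faster than any power of $t$. The relevant measure of the tail is
$$
\tau=\liminf_{t\to\infty}\frac{-\log\mathbb P(|\varepsilon_0|>t)}{\log^2t}\in[0,\infty].
$$

**Theorem 3.** *Consider (1) with input (7) and any $M\ge1$. Put $\tau_a=2/\log(1/|a|)$.*

*(a) If $\tau>\tau_a$, then LMS is MSS for all sufficiently small $\alpha>0$.*

*(b) If $\tau<\tau_a$, then $\sup_n\mathbb E\|\Phi_n\|^2=\infty$ for every $\alpha>0$.*

*Proof.* See Section B.3. ∎

**Stability condition for LMS.** Part (a) shows that exponential integrability is not needed. It covers Laplace and all Weibull tails, for which $\tau=\infty$. Part (b) shows that having all moments is not enough. For example, $\varepsilon_0=\pm e^{sZ}$ has $\tau=1/(2s^2)$. With these innovations, LMS can be stabilized if $|a|<e^{-4s^2}$ and cannot be stabilized if $|a|>e^{-4s^2}$. If any moment of $\varepsilon_0$ is infinite, then $\tau=0$ and no step size works. The theorem leaves open the boundary case $\tau=\tau_a$.

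# Supplementary Material

Throughout, $Y_k=\sqrt\alpha X_k$, so that $H_k=I-Y_kY_k^{\mathsf T}$. We call step $k$ *large* if $\|Y_k\|>1$. A large step has $\|H_k\|\le\|Y_k\|^2$, and any other step has $\|H_k\|\le1$.

## A Auxiliary facts

The first lemma is the classical persistent excitation argument; see, for example, [16].

**Lemma A.1.** *Suppose none of the steps $i,\dots,j$ is large, and let $S=\sum_{k=i}^jY_kY_k^{\mathsf T}$. Then*
$$
\|H_j\cdots H_i\|^2\le1-\frac{\lambda_{\min}(S)}{(1+\operatorname{trace}S)^2}.
$$

*Proof.* Let $\xi^{k+1}=H_k\xi^k$ and $e_k=Y_k^{\mathsf T}\xi^k$. Then
$$
\|\xi^{k+1}\|^2=\|\xi^k\|^2-(2-\|Y_k\|^2)e_k^2\le\|\xi^k\|^2-e_k^2 .
$$
Also $Y_k^{\mathsf T}\xi^i=e_k+\sum_{i\le l<k}(Y_k^{\mathsf T}Y_l)e_l$. The triangular matrix in this sum has Frobenius norm at most $\sum_k\|Y_k\|^2=\operatorname{trace}S$. Hence
$$
\lambda_{\min}(S)\|\xi^i\|^2\le\sum_k(Y_k^{\mathsf T}\xi^i)^2\le(1+\operatorname{trace}S)^2\sum_ke_k^2 .
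$$
Combining the two displays proves the lemma. ∎

**Lemma A.2.** *Let $0<\chi\le1$. Suppose $\|Y_k\|^2\ge8/\chi^2$ for $1\le k\le n$, and $|Y_k^{\mathsf T}Y_{k+1}|\ge\chi\|Y_k\|\|Y_{k+1}\|$ for $1\le k<n$. Then*
$$
\|\Phi_n\|\ge\prod_{k=1}^n\frac{\chi\|Y_k\|^2}4 .
$$

*Proof.* Let $w_k=Y_k/\|Y_k\|$, and suppose $|w_k^{\mathsf T}\xi|\ge\frac\chi2\|\xi\|$. Then $H_k\xi=\xi-gw_k$, where
$$
|g|\ge\tfrac\chi2\|Y_k\|^2\|\xi\|\ge\tfrac4\chi\|\xi\|.
$$
So $\frac34|g|\le\|H_k\xi\|\le\frac54|g|$, which gives $\|H_k\xi\|\ge\frac\chi4\|Y_k\|^2\|\xi\|$. For $k<n$, we also get
$$
|w_{k+1}^{\mathsf T}H_k\xi|\ge\chi|g|-\|\xi\|\ge\tfrac{3\chi}4|g|\ge\tfrac\chi2\|H_k\xi\|.
$$
The lemma follows by induction, starting from $\xi=w_1$. ∎

Up to the constant, the last lemma is a special case of Latała's moment estimates [17]. We include a direct proof.

**Lemma A.3.** *Let $W$ be a sum of $M$ independent copies of $\varepsilon_0^2$, where $M\ge2$, and let $q\in\{M-1,M\}$. If $\mu_{2j}\le(jB/M)^j$ for $1\le j\le q$, then $(\mathbb EW^q)^{1/q}\le4eB$.*

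*Proof.* Since $j!\ge(j/e)^j$, we have $\mu_{2j}/j!\le(eB/M)^j$. The multinomial theorem gives
$$
\mathbb EW^q=q!\sum_{j_1+\dots+j_M=q}\ \prod_{i=1}^M\frac{\mu_{2j_i}}{j_i!}\le q!\binom{q+M-1}q\Big(\frac{eB}M\Big)^q .
$$
Now use $q!\le M^q$ and $\binom{q+M-1}q\le4^q$. ∎

## B Detailed proofs

### B.1 A detailed proof for Theorem 2(a)

By rescaling the input and the step size, we may assume $\mu_2=1$. Put $\omega=\alpha U_M\le1/4000$. Jensen's inequality under the size-biased law of $W$ gives $\mu_4+M-1=\mathbb EW^2/\mathbb EW\le U_M$. Therefore
$$
\alpha M\le\alpha(\mu_4+M-1)\le\omega,\qquad \eta:=\mathbb E\|Y_0\|^{2M+2}=\alpha M\omega^M\le\omega^{M+1}. \tag{B.1}
$$

**Step 1: the Lyapunov function.** Let $Z_k=Y_k$ if step $k$ is large, and $Z_k=0$ otherwise. Put $P_k=I+Z_kZ_k^{\mathsf T}$, so that $V_k(\xi)=\xi^{\mathsf T}P_k\xi$. Define
$$
F_k=\|Z_k\|^2+\|Z_{k+1}\|^2+(Z_k^{\mathsf T}Z_{k+1})^2 .
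$$
We have $H_kP_k^{-1}H_k\preceq P_k$. If step $k$ is not large, this says $H_k^2\preceq I$. If it is large, the matrices commute, and the claim reduces to $(1-\|Y_k\|^2)^2\le(1+\|Y_k\|^2)^2$. Next,
$$
P_k^{1/2}P_{k+1}P_k^{1/2}=I+Z_kZ_k^{\mathsf T}+(P_k^{1/2}Z_{k+1})(P_k^{1/2}Z_{k+1})^{\mathsf T}\preceq(1+F_k)I .
$$
Thus $P_{k+1}\preceq(1+F_k)P_k^{-1}$. It follows that
$$
V_{k+1}(H_k\xi)\le(1+F_k)V_k(\xi),\qquad \|\xi\|^2\le V_{k+1}(\xi)\le(1+F_k)\|\xi\|^2. \tag{B.2}
$$

**Step 2: moments of the growth factor.** The variable $F_k$ depends on $x_{k-M+1},\dots,x_{k+1}$. Among these samples, let $W_{\rm e}$ and $W_{\rm o}$ be the sums of $\alpha x_u^2$ over even and odd $u$. They are independent, and each has at most $M$ terms.

Split $Y_k^{\mathsf T}Y_{k+1}=\alpha\sum_{u=k-M+1}^kx_ux_{u+1}$ according to the parity of $u$. The Cauchy–Schwarz inequality gives $(Y_k^{\mathsf T}Y_{k+1})^2\le4W_{\rm e}W_{\rm o}$. By Minkowski's inequality and (B.1),
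$$
(\mathbb EF_k^{M+1})^{\frac1{M+1}}\le2\eta^{\frac1{M+1}}+4\eta^{\frac2{M+1}}\le3\eta^{\frac1{M+1}} .
$$
Either $F_k=0$ or $F_k>1$. Hence
$$
\mathbb E(1+2F_k)^{M+1}\le1+\mathbb E(3F_k)^{M+1}\le1+9^{M+1}\eta .
$$
The $F_k$ with $k$ in one residue class modulo $M+1$ are independent. Hölder's inequality over the $M+1$ classes yields
$$
\mathbb E\prod_{k=0}^n(1+2F_k)\le(1+9^{M+1}\eta)^{\frac{n+1}{M+1}}\le e^{9\alpha(9\omega)^M(n+1)}\le\exp\Big(\frac{\alpha(n+1)}{512M^4}\Big). \tag{B.3}
$$
The last inequality uses $M^4\le5^M$ and $(45\omega)^M\le(45/4000)^2<1/4608$.

**Step 3: contracting blocks.** Let $T=\lceil M/\alpha\rceil$. Then $M\le\alpha T\le2M$ and $T\ge2M$. Block $i$ consists of the steps $2(i-1)T+1,\dots,(2i-1)T$. Let $S_i$ be the sum of $Y_kY_k^{\mathsf T}$ over this block. Let $\mathcal G_i$ be the event that the block has no large step and $\|S_i-\alpha TI\|_F\le\alpha T/2$.

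By Markov's inequality, the block contains a large step with probability at most $T\eta\le2M^2\omega^M\le1/4$. The summands of each entry of $S_i$ are uncorrelated, so
$$
\mathbb E\|S_i-\alpha TI\|_F^2=\alpha^2TM(\mu_4+M-2)\le\alpha TM\omega .
$$
The second requirement therefore fails with probability at most $4\omega\le1/4$. Thus $\mathbb P(\mathcal G_i)\ge1/2$.

On $\mathcal G_i$ we have $\lambda_{\min}(S_i)\ge M/2$ and $\operatorname{trace}S_i\le3M^2$. By Lemma A.1, the product over the block then has squared norm at most $1-\kappa$, where $\kappa=1/(32M^3)$. Put $D_i=1-\kappa\mathbf 1_{\mathcal G_i}$ and $\delta=\mathbb ED_i\in[1/2,\,1-\kappa/2]$.

**Step 4: combining growth and contraction.** Let $J=\lfloor n/(2T)\rfloor$. On a block where $\mathcal G_i$ holds, $V_k$ is the squared Euclidean norm. We use Step 3 on such blocks and the first inequality in (B.2) at all other steps. The second inequality in (B.2) applies at the start, at the end, and on leaving each such block. This gives
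$$
\|\Phi_n\|^2\le\prod_{i=1}^JD_i\prod_{k=0}^n(1+F_k)=\sum_{\mathcal S\subseteq\{0,\dots,n\}}\ \prod_{i=1}^JD_i\prod_{k\in\mathcal S}F_k .
$$
The $D_i$ depend on disjoint sets of samples. Since $T\ge2M$, each $F_k$ shares samples with at most one $D_i$. For a fixed $\mathcal S$, we bound these at most $|\mathcal S|$ factors $D_i$ by $1$. The remaining $D_i$ are independent of each other and of $\prod_{k\in\mathcal S}F_k$. So the term indexed by $\mathcal S$ has expectation at most
$$
\delta^{J-|\mathcal S|}\,\mathbb E\prod_{k\in\mathcal S}F_k\le\delta^J\,\mathbb E\prod_{k\in\mathcal S}(2F_k).
$$
Sum over $\mathcal S$, and use (B.3) and $\kappa/(4T)\ge\alpha/(256M^4)$. We obtain
$$
\mathbb E\|\Phi_n\|^2\le\exp\Big(\frac\kappa2-\frac{\alpha n}{256M^4}+\frac{\alpha(n+1)}{512M^4}\Big)\le2\exp\Big(-\frac{\alpha n}{512M^4}\Big).\qquad∎
$$

### B.2 A detailed proof for Theorem 2(b)

Let $b$ be a median of $|x_0|$. For an integer $r\in[2,M]$ and a level $h>0$, call $(r,h)$ *admissible* if $r=M$ or $rh^2\ge256Mb^2$. Admissibility is preserved when $h$ increases.

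**Step 1: growth along periodic bursts.** Fix an admissible pair. Let $\mathcal I$ be either $[h,2h]$ or $[-2h,-h]$, and let $p=\mathbb P(x_0\in\mathcal I)$. Consider the following event for the samples $x_{2-M},\dots,x_n$. Each $x_u$ with $u$ congruent to one of $1,\dots,r$ modulo $M$ lies in $\mathcal I$, and every other sample satisfies $|x_u|\le b$. This event has probability at least $(p^r2^{-M})^{n/M+2}$.

On this event, each of $X_1,\dots,X_n$ contains exactly $r$ burst samples, so $rh^2\le\|X_k\|^2\le5rh^2$. If $r=M$, then $X_k^{\mathsf T}X_{k+1}\ge rh^2$. If $r<M$, then $b\le h/16$. In that case the inner product has $r-1$ terms with two burst samples and two terms with one, so
$$
X_k^{\mathsf T}X_{k+1}\ge(r-1)h^2-4hb-Mb^2\ge\Big(\frac12-\frac18-\frac1{256}\Big)rh^2\ge\frac{rh^2}3 .
$$
Thus the angle condition of Lemma A.2 holds with $\chi=1/15$, for which $8/\chi^2=1800$.

Suppose that
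$$
\alpha rh^2p^{r/(2M)}\ge1800. \tag{B.4}
$$
Then $p>0$ and $\alpha rh^2\ge1800$, so the lemma applies and gives
$$
\mathbb E\|\Phi_n\|^2\ge\Big(\frac{\alpha rh^2}{60}\Big)^{2n}(p^r2^{-M})^{n/M+2}\ge(p^r2^{-M})^2\,450^n .
$$
It remains to show that (B.4) holds for some admissible pair and some sign.

**Step 2: tails when (B.4) always fails.** Suppose it always fails, and put $\Theta=1800/\alpha$ and $s=2M/r\ge2$. For every admissible pair and both signs, we then have $p\le(\Theta/(rh^2))^s$. Summing over the signs and the levels $h,2h,4h,\dots$ gives
$$
\mathbb P(|x_0|\ge h)\le3\Big(\frac\Theta{rh^2}\Big)^s .
$$
If $b>0$, the choice $r=M$, $h=b$ shows that $Mb^2\le\sqrt6\,\Theta\le3\Theta$. This bound is trivial if $b=0$.

Put $\Theta'=768\,\Theta$. Every pair with $rh^2\ge\Theta'$ is then admissible. Consequently,
$$
\mathbb P(x_0^2\ge t)\le\Big(\frac{\Theta'}{rt}\Big)^{2M/r}\qquad\text{for all } t>0 \text{ and } 2\le r\le M, \tag{B.5}
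$$
since the bound is trivial when $rt<\Theta'$.

**Step 3: from tails to moments.** For $1\le j\le M-1$, take $r=\lfloor2M/(j+1)\rfloor$. Then $2\le r\le M$, $s\ge j+1$ and $r\ge M/(2j)$. Integrating (B.5) gives
$$
\mu_{2j}\le\frac s{s-j}\Big(\frac{\Theta'}r\Big)^j\le(j+1)\Big(\frac{2j\Theta'}M\Big)^j\le\Big(\frac{4j\Theta'}M\Big)^j .
$$
Lemma A.3 now yields $L_M\le16e\Theta'<10^8/\alpha$. This contradicts the assumption on $\alpha$. ∎

### B.3 A detailed proof for Theorem 3

**Part (a), Step 1: charging large steps to innovations.** Choose $b\in(|a|,1)$ and a finite $\tau'$ such that $2/\lambda<\tau'<\tau$, where $\lambda=\log(1/b)$. Put $s_u=|\varepsilon_u|$ for $u\ge1$, and $s_0=\sup_{j\ge0}b^j|\varepsilon_{-j}|$.

For $t\ge1$, the tail $\mathbb P(s_u>t)$ is at most a constant times $e^{-\tau'\log^2t}$. For $u\ge1$, this follows from the definition of $\tau$. For $u=0$, it follows from a union bound and $(\log t+j\lambda)^2\ge\log^2t+j^2\lambda^2$.

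Since $x_k=\sum_{j\ge0}a^j\varepsilon_{k-j}$ and $|a|<b$, there is a constant $C$, independent of $\alpha$, such that
$$
\|X_k\|\le C\max_{0\le u\le k}b^{k-u}s_u\qquad\text{for all }k\ge1 .
$$
Define
$$
G(t)=\prod_{j\ge0:\ b^jt>1}2(b^jt)^4,\qquad G_u=G(C\sqrt\alpha\,s_u).
$$
The $G_u$ are independent and are at least $1$. Assign each large step $k$ to a pair $(u,k-u)$ at which the maximum above is attained. Different steps receive different pairs, so
$$
\prod_{1\le k\le n,\ k\text{ large}}2\|Y_k\|^4\le\prod_{u=0}^nG_u . \tag{B.6}
$$

For $t>1$ and $\ell=\log t$, the product defining $G(t)$ has at most $1+\ell/\lambda$ factors. Also $\sum_{j\ge0}(\ell-j\lambda)_+\le\ell+\ell^2/(2\lambda)$. Hence $G(t)\le2t^{4+1/\lambda}e^{2\ell^2/\lambda}$. When $C\sqrt\alpha\le1$, this gives
$$
G_u-1\le2C^4\alpha^2s_u^{4+1/\lambda}\,e^{(2/\lambda)\log^2s_u}\,\mathbf 1_{\{s_u>1\}} .
$$
The right side is integrable because $2/\lambda<\tau'$. So $\mathbb EG_u=1+O(\alpha^2)$.

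**Part (a), Step 2: contracting periods.** Let $T=\lceil1/\alpha\rceil$, and divide the steps into consecutive periods of length $2T$. Consider period $i$, with first step $k_0$. Let $\tilde Y_k$ be obtained from $Y_k$ by setting all innovations with index at most $k_0$ to zero. For small $\alpha$ and $k$ in the second half of the period,
$$
\|Y_k-\tilde Y_k\|\le\sqrt M\,|a|^{T-M}\sqrt\alpha\,|x_{k_0}|. \tag{B.7}
$$

Let $S_i$ and $\tilde S_i$ be the sums of $Y_kY_k^{\mathsf T}$ and $\tilde Y_k\tilde Y_k^{\mathsf T}$ over that second half. Put $R=\mathbb EX_0X_0^{\mathsf T}\succ0$. By the ergodic theorem and (B.7), $\tilde S_i\to R$ in probability as $\alpha\to0$. So for small $\alpha$, the event
$$
\mathcal G_i=\{\tfrac23R\preceq\tilde S_i\preceq\tfrac32R\}
$$
has probability at least $1/2$. It depends only on the innovations in period $i$. Put
$$
\kappa=\frac{\lambda_{\min}(R)}{2(1+2\operatorname{trace}R)^2}\le\frac12,\qquad D_i=1-\kappa\mathbf 1_{\mathcal G_i}.
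$$

Suppose the period has no large step. Then $\sqrt\alpha|x_{k_0}|\le1$, and (B.7) gives $\|S_i-\tilde S_i\|=O(T|a|^T)$ with a deterministic constant. For small $\alpha$, the event $\mathcal G_i$ then implies $R/2\preceq S_i\preceq2R$. By Lemma A.1, the product over the period has squared norm at most $D_i$.

If the period does have a large step, that squared norm is at most $D_i\prod_{k\text{ large}}2\|Y_k\|^4$, because $2D_i\ge1$. Together with (B.6), the two cases give
$$
\|\Phi_n\|^2\le\prod_{i\le n/(2T)}D_i\ \prod_{u=0}^nG_u .
$$
The contributions of different periods are independent. Since $D_1\le1\le G_u$, each complete period contributes
$$
\mathbb E\Big[D_1\prod_{u=1}^{2T}G_u\Big]\le\mathbb ED_1+(\mathbb EG_1)^{2T}-1\le1-\frac\kappa2+O(\alpha).
$$
This is less than $1$ for small $\alpha$. The factor $G_0$ and the last incomplete period contribute bounded factors. This proves MSS.

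**Part (b).** Fix $\alpha>0$ and $\tau'\in(\tau,\tau_a)$, and put $\Lambda=\log(1/|a|)$. There are arbitrarily large $t$ with $\mathbb P(|\varepsilon_1|>t)\ge e^{-\tau'\log^2t}$. For such $t$, let
$$
n=\lfloor(\log t-C_1)/\Lambda\rfloor,
$$
where $C_1$ is a constant chosen below. Choose $B$ so that both $\|X_0\|\le B$ and $|\varepsilon_0|\le B$ have probability at least $1/2$. The event
$$
\|X_0\|\le B,\qquad|\varepsilon_1|>t,\qquad|\varepsilon_2|,\dots,|\varepsilon_n|\le B
$$
has probability at least $2^{-n}e^{-\tau'\log^2t}$.

On this event, $X_k=\varepsilon_1u_k+O(1)$ uniformly in $t$ and $1\le k\le n$. Here $u_k$ has entries $a^{k-i}\mathbf 1_{\{i\le k\}}$ for $i=1,\dots,M$. We have $\|u_k\|\ge|a|^k$ and $u_k^{\mathsf T}u_{k+1}=a\|u_k\|^2\ne0$. Also $u_{k+1}=au_k$ for $k\ge M$. So there is $\chi>0$ such that
$$
|u_k^{\mathsf T}u_{k+1}|\ge2\chi\|u_k\|\|u_{k+1}\|\qquad\text{for all }k\ge1.
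$$

For $k\le n$, we have $\|\varepsilon_1u_k\|\ge t|a|^k\ge e^{C_1}$. If $C_1$ is large enough, independently of $t$, then $\|Y_k\|^2\ge\alpha t^2a^{2k}/4$ and both hypotheses of Lemma A.2 hold. On our event, therefore,
$$
\log\|\Phi_n\|^2\ge4\sum_{k=1}^n(\log t-k\Lambda)-O(n)=\tau_a\log^2t-O(\log t).
$$
It follows that
$$
\log\mathbb E\|\Phi_n\|^2\ge(\tau_a-\tau')\log^2t-O(\log t),
$$
which tends to infinity along the chosen values of $t$. ∎
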